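# Refutability, Reliability and Inferability of Elementary Real Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scientific law is usually a formula, and a formula determines its own domain. We ask whether such laws can be identified from data with error bounds. For each of the sixteen libraries Ω ⊆ {exp, log, sin, arctan}, we classify the functions built from Ω and arithmetic. No library is refutably inferable. A library is reliably inferable iff Ω ⊆ {log}. It is inferable in the limit iff it cannot express both the sine and the sign function. Hence the elementary functions are not inferable in the limit, even with an oracle. They become inferable if an exceptional set of finite Cantor–Bendixson rank is tolerated, but no fixed rank suffices. Two positive results use the recently announced proof of Schanuel's conjecture. Without it, we prove them for machines with a halting oracle.

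## 1. Introduction

A scientist who fits a formula to measurements seldom knows in advance where the formula is defined. Its poles, jumps and removable singularities have to be discovered along with it.

Gold's identification in the limit [5] was adapted to real functions and inexact data by Hirowatari, Arikawa and their co-authors [1, 6]. Hirowatari and Arikawa [6] proved that every recursively enumerable (r.e.) class of recursive real-valued functions on a fixed rational interval is inferable. They also showed that this fails when the domains vary. Hirowatari, Hirata, Miyahara and Arikawa [7] then introduced refutable and reliable inference of such functions, and proved

RealRefEx ⊊ RealRelEx ⊊ RealEx.

The separating classes in [7] consist of constants and of stair and line functions that encode functions on the natural numbers. In this paper, we ask where the *elementary functions on their natural domains* lie in this hierarchy, and how the answer depends on the available primitives. The theorem of [6] covers formulas that are regular on a known interval. Recent practical work on recovering closed forms makes the same assumption [8]. We know of no earlier answer without it.

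The undecidability theorems of Richardson [12] and Laczkovich [9] do not settle the question. Their expressions form r.e. classes of total functions, and such classes are reliably inferable by enumeration. We use Richardson's encoding to obtain a different obstruction. There are infinitely many formulas that admit the same data, each filling in some singularities of the others, such that no algorithm extends them all. We then determine exactly which libraries escape this obstruction. Table 1 gives the result.

**Table 1** Inferability of the sixteen libraries.

| Library | Refutably | Reliably | Reliably on open domains | In the limit |
|---|---|---|---|---|
| ∅, {log} | no | yes | yes | yes |
| the other six without sin | no | no | yes | yes |
| {sin}, {exp, sin}, {log, sin} | no | no | no | yes* |
| the other five with sin | no | no | no | no |

We also measure the failure for the full library. One machine identifies every elementary function outside a set of finite Cantor–Bendixson rank,* and no machine achieves a fixed rank.

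The two starred statements use Schanuel's conjecture, whose proof was announced in the recent preprint [11]. We prove them unconditionally for machines that can test constants for zero, and use [11] only to remove this oracle. Nothing else depends on it.

## 2. Elementary Real-Valued Functions

In this section, we fix the functions to be inferred. A *rational interval* is an interval [p, q] with rational p < q, and a *box* is a product of two rational intervals. The following restates Definitions 2–4 of [7].

**Definition 1** A function h : S → ℝ is a *recursive real-valued function*, computed by an algorithm A, if there is a set Dom of rational intervals with the following properties.

1. Dom is closed under rational subintervals and has union S. Each interior point of S is interior to a member of Dom.
2. A halts exactly on the members I of Dom, and returns a rational interval A(I) ⊇ h(I).
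3. If Iₙ ∈ Dom contain a common point and their lengths tend to 0, then the lengths of A(Iₙ) tend to 0.

Thus h is continuous on each member of Dom, and S ∩ ℕ is r.e. A function that is computable in the usual sense on an r.e. open set satisfies Definition 1, uniformly in its program.

**Definition 2** A *library* is a set Ω ⊆ {exp, log, sin, arctan}. The Ω-*terms* are built from x, π and the rationals by addition, multiplication, reciprocals and the members of Ω. A subterm v of t is *critical* if 1/v or log v occurs in t. The *domain* D_t consists of the points at which evaluation meets neither a zero denominator nor a non-positive argument of log. By E(Ω) we denote the class of functions t : D_t → ℝ with D_t ≠ ∅. For the full library we write E.

The set D_t is r.e. open, and t is analytic and computable on it, uniformly in t. The sign function sgn, with domain ℝ∖{0}, has the expressions

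$$\operatorname{sgn}x=\frac{x}{\exp(\frac12\log x^2)}=\frac2\pi\Bigl(\arctan x+\arctan\frac1x\Bigr).\tag{1}$$

Let Zero be the set of variable-free terms that are defined and have the value 0. It is decidable with a halting oracle. *Schanuel's conjecture* states that ℚ(z₁, …, zₙ, e^{z₁}, …, e^{zₙ}) has transcendence degree at least n whenever z₁, …, zₙ ∈ ℂ are linearly independent over ℚ. By Richardson [13], it implies that Zero is recursive.

The *system* of t is a list y = (y₁, …, yₙ) containing y₁ = x and the subterms of t. We add cos v for each sin v, 1/v for each log v, and the subterms of 1/(1+v²) for each arctan v. Each entry is x, a constant, or the result of one operation on earlier entries, with cos counted as an operation. The rules of differentiation give a polynomial vector field V over ℚ such that y′ = V(y) on D_t. The next lemma is standard; see [16].

**Lemma 1** *From a polynomial vector field V and a polynomial p over ℚ, one can compute ν such that, for every solution y, the function p(y) vanishes near x₀ iff (Vʲp)(y(x₀)) = 0 for all j ≤ ν. In particular, with the oracle Zero one can decide whether a term vanishes near a given rational point of its domain.*

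*Proof.* Find the first ν such that V^{ν+1}p lies in the ideal generated by p, …, V^νp. This ideal is closed under V, and y is analytic. □

## 3. Inductive Inference of Elementary Functions

In this section, we recall the criteria of [7] and prepare two tools.

An *example* of h is a box meeting its graph. A *presentation* of h is a sequence of examples in which every point of the graph lies in arbitrarily small boxes. An *inductive inference machine* (IIM) reads a presentation and outputs algorithms as conjectures. Even if the IIM has an oracle, its conjectures have none.

**Definition 3** An IIM *infers* h if, on every presentation of h, it converges to an algorithm computing an extension of h.

1. It is *reliable* if it infers each recursive real-valued function on some presentation of which it converges to an algorithm.
2. It is *reliable on open domains* if it satisfies (1) for the functions whose domain is open.
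3. It is *refuting* if it never outputs the symbol ⊥ on a function that it infers, and eventually outputs ⊥ on every presentation of any other recursive real-valued function.

RealEx, RealRelEx and RealRefEx consist of the classes inferred by an IIM, a reliable IIM and a refuting IIM, respectively.

For X ⊆ ℝ, let X⁽⁰⁾ = X, and let X⁽ʲ⁺¹⁾ be the set of accumulation points of X⁽ʲ⁾ in ℝ.

**Definition 4** An algorithm computing h′ has *anomalies of rank r* for h if X⁽ʳ⁾ = ∅, where X is the set of points of dom h at which h′ is undefined or differs from h. An IIM infers h *with anomalies of rank r* if it converges to such an algorithm on every presentation of h. We say *finite rank* if r may depend on h and the presentation.

Rank 0 is ordinary inference, and rank 1 permits any finite set of anomalies. Sets of finite rank are countable and nowhere dense.

Let B(h) be the set of boxes whose interior meets the graph of h. Every enumeration of B(h) is a presentation of h. Hence *functions whose graphs have the same closure have a common presentation*. Our first tool is the locking argument of Blum and Blum [3].

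**Lemma 2** *Let M infer f. There are a finite set τ ⊆ B(f) and an algorithm A for an extension of f such that, whenever τ ⊆ B(g) ⊆ B(f), the machine M converges to A on some presentation of g.*

*Proof.* Some finite sequence from B(f) has no extension within B(f) on which M changes its conjecture. Otherwise, by alternately forcing a change and appending the next box of B(f), we obtain a presentation on which M diverges. Take such a sequence and its conjecture A, and append an enumeration of B(g). The case g = f shows that A computes an extension of f. □

Our second tool is Gold's enumeration method [5]. Let g be computable on an r.e. open set. A box I × J *contradicts* g if I ⊆ dom g and g(I) ∩ J = ∅. This is semidecidable. A presentation of h contains such a box iff g and h differ at a point of their common domain.

Suppose that we have an infinite r.e. list of candidates, each with an algorithm, and a semidecidable rule for rejecting candidates from data. We pad the algorithms to make them distinct. The *elimination machine* outputs the algorithm of the first candidate not yet rejected. It converges iff some candidate *survives*, that is, is never rejected. It then converges to the algorithm of the first survivor.

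## 4. Examples and Properties of Elementary Functions

In this section, we prove the lemmas needed in Section 5. Sections 4.1 and 4.2 give the obstructions, Sections 4.3–4.6 give the machines, and Section 4.7 treats anomalies.

### 4.1 Functions with a Jump

**Lemma 3** *No reliable IIM infers 1/(1 + exp(1/x)), and none infers arctan(1/x).*

*Proof.* Let f be either function. Its one-sided limits at 0 are finite and different. Suppose that a reliable IIM infers f, and take τ and A from Lemma 2.

For rational ε > 0, let g equal f on (−∞, −ε) ∪ (0, ∞), and put g(0) = f(0+). This is a recursive real-valued function, and τ ⊆ B(g) ⊆ B(f) for small ε. By reliability, A computes an extension of both f and g. This extension has domain ℝ and is discontinuous at 0, which is impossible. □

### 4.2 Trigonometric Functions Based on a Non-Recursive Set

Fix an r.e. set W ⊆ ℕ whose complement is not r.e. By the Davis–Putnam–Robinson–Matiyasevich theorem [10], there is an integer polynomial P such that k ∈ W iff P(k, b) = 0 for some b ∈ ℤᵐ, where m ≥ 1. The next lemma adapts Richardson's encoding [12], placing the k-th equation in a singularity at k.

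**Lemma 4** *There is a function G ≥ 0 in E({sin}), with domain ℝ∖ℤ, such that the following hold for k ∈ ℕ.*

1. *If k ∉ W, then G(x) ≥ 1/(4 sin²πx) for 0 < |x − k| ≤ 1/2.*
2. *If k ∈ W, then on each side of k we have lim inf G = 0 and lim sup G = ∞.*

*Proof.* Write ξ = (ξ₀, …, ξₘ). Choose an integer polynomial Λ(ξ) ≥ 1 that bounds ‖∇P‖ on the cube ξ + [−1, 1]^{m+1}, and put

$$H(\xi)=P(\xi)^2+\Lambda(\xi)^2\sum_{j=0}^m\sin^2\pi\xi_j .$$

Let n be an integer vector nearest to ξ. If P(n) ≠ 0, then 1 ≤ |P(ξ)| + Λ(ξ)‖ξ − n‖. Since ‖ξ − n‖² ≤ Σ sin²πξⱼ, this gives H(ξ) ≥ 1/2. If P(n) = 0, then H(ξ) = O(‖ξ − n‖²) near n.

Let γⱼ(u) = u sin(u^{2j}) for 1 ≤ j ≤ m. We claim that for each b ∈ ℝᵐ there are arbitrarily large u with γ(u) − b = O(1/u). Take u₀ = T large. Successively choose

$$u_j\in[u_{j-1},\,u_{j-1}+2\pi T^{1-2j}]\quad\text{with}\quad\gamma_j(u_j)=b_j .$$

This is possible because u^{2j} increases by at least 2π on that interval. Now uₘ − uⱼ = O(T^{−1−2j}), and γⱼ′ = O(T^{2j}) on [T, T+1]. So u = uₘ proves the claim. Since γ is odd, the claim also holds as u → −∞.

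Define

$$G(x)=u^2\,H(x,\gamma(u))^2,\qquad u=1/\sin\pi x .$$

Statement (1) follows from H ≥ 1/2.

Let k ∈ W. As x approaches k from either side, u takes all large values of one sign, and |x − k| ≤ 1/|u|. Apply the claim to an integer solution b of P(k, b) = 0. Along the resulting sequence, H = O(u⁻²), so G → 0. Apply it to b = (1/2, …, 1/2). Along this sequence, H ≥ 1/2 eventually, so G → ∞. □

**Lemma 5** *No IIM that is reliable on open domains infers f = 1/(1 + G).*

*Proof.* For k ∈ ℕ∖W, extend f to f_k by putting f_k(k) = 0. By Lemma 4 (1), f_k is a recursive real-valued function with open domain, and its graph has the same closure as that of f.

Suppose that such an IIM infers f, and let A be its limit on an enumeration of B(f). By reliability, the function computed by A extends every f_k. By Lemma 4 (2), it is undefined at every k ∈ W. Hence ℕ∖W is r.e., a contradiction. □

The sign function lets formulas fill in singularities themselves.

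**Lemma 6** *Let sgn, f ∈ E(Ω), and let p < q be rational. Suppose that D_f is dense in (p, q) and that f = 1 on D_f ∩ (p, q). Then some function in E(Ω) is defined on all of (p, q) and has the same graph closure as f.*

*Proof.* Take a rational c ∈ D_f ∩ (p, q), and let χ(x) = (1 + sgn((x−p)(q−x)))/2. The function f(x + χ(x)(c − x)) equals 1 on (p, q), is undefined at p and q, and coincides with f elsewhere. Since D_f is open, omitting p and q does not change the closure. □

**Lemma 7** *If E(Ω) contains sin and sgn, then no IIM infers E(Ω), whatever its oracle.*

*Proof.* Let F = sgn(G − 1). If k ∈ ℕ∖W, then F = 1 for 0 < |x − k| ≤ 1/10. Lemma 6 gives F_k ∈ E(Ω) that is defined at k and has the same graph closure as F. If k ∈ W, then F takes both values ±1 arbitrarily near k on each side.

On an enumeration of B(F), an IIM for E(Ω) converges to an algorithm for a common extension of F and all the F_k. The domain of this extension meets ℕ exactly in ℕ∖W, a contradiction. □

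### 4.3 Functions without the Sine

In this subsection, terms are {exp, log, arctan}-terms. They are definable in the structure ℝ_{an,exp}, for which van den Dries and Miller [4] proved the following. Every definable subset of ℝ is a finite union of points and intervals, so definable functions have one-sided limits in [−∞, ∞]. Moreover, every definable function is bounded near +∞ by some iterate expₙ of exp. Put εₙ(s) = 1/expₙ(s).

A *description* d consists of the following data.

- Numbers a₁ < … < a_r, with r ≥ 0. Each is specified as the zero of a term on a rational interval where that term is defined, changes sign and has a nonvanishing derivative.
- Terms t₀, …, t_r, one for each component I₀, …, I_r of ℝ∖{a₁, …, a_r}.
- A label 1, 2 or 3 for each aᵢ, and an integer n ≥ 1.

The descriptions form an r.e. set. Let g_d equal tᵢ on Iᵢ ∩ D_{tᵢ}, and let w(x) = |x| + Σ 1/|x − aᵢ|. We call d *correct* if two conditions hold.

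First, each critical subterm v of tᵢ satisfies |v(x)| ≥ εₙ(w(x)) on Iᵢ ∩ D_v. If v is an argument of log, we require v(x) ≥ εₙ(w(x)).

Second, at each a = aᵢ the inequality corresponding to its label holds:

1. |g_d(a+δ) − g_d(a+δ′)| ≤ 1/k;
2. |g_d(a+δ) − g_d(a−δ)| ≥ 1/n;
3. |g_d(a+δ)| + |g_d(a−δ)| ≥ k.

It must hold for all integers k ≥ 1 and all 0 < |δ|, |δ′| < εₙ(k) at which the values are defined.

Any violation is a strict inequality that also occurs at rational x, δ and δ′. Hence incorrectness is semidecidable.

If d is correct, then Iᵢ ⊆ D_{tᵢ}, by induction on subterms. Also, g_d has a finite limit at aᵢ iff the label is 1. Let g_d* be g_d with these limits filled in.

**Lemma 8** *(1) Every term t has a correct description d with g_d extending t. If D_t is dense, all the tᵢ can be taken equal to t.*

*(2) From any description d one can compute an algorithm A_d for a recursive real-valued function, which is g_d\* if d is correct.*

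*Proof.* (1) Let the aᵢ be the finitely many boundary points of D_t. At aᵢ, an innermost critical subterm at which evaluation fails is zero, but does not vanish identically nearby. One of its derivatives therefore has a simple zero at aᵢ, which specifies aᵢ.

Put tᵢ = t if Iᵢ ⊆ D_t, and tᵢ = 0 otherwise. Use label 1 if the one-sided limits are finite and equal, label 2 if they are finite and different, and label 3 otherwise.

For each critical v, the maximum of 1/|v| on the compact set {x ∈ Iᵢ : w(x) ≤ s} is a nondecreasing definable function of s. For labels 1 and 3, consider the supremum of the radii at most 1 on which the inequality holds. Its reciprocal is a nondecreasing definable function of the real variable k ≥ 1. For large n, expₙ bounds these finitely many functions everywhere, and the inequalities of label 2 hold as well.

(2) Let U be ℝ without the points labelled 2 or 3. Exhaust U effectively by finite unions K₁ ⊆ K₂ ⊆ … of rational intervals. If d is correct, inequality 1 lets us compute rational piecewise linear functions pⱼ on ℝ within 2⁻ʲ of g_d* on Kⱼ.

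The algorithm A_d runs this computation while searching for a violation of correctness. If it finds one, or if |pⱼ − pⱼ₋₁| > 2^{2−j} somewhere on Kⱼ₋₁, it repeats the last accepted function (initially 0) forever. In every case the resulting sequence has a computable limit on U. □

**Lemma 9** *An IIM that is reliable on open domains infers E({exp, log, arctan}).*

*Proof.* Use the elimination machine on descriptions. Reject d if it is incorrect or if an example contradicts g_d. Survival depends only on the target h. By Lemma 8, every target in the class has a survivor.

Let d survive, and let dom h be open. Then h = g_d on dom h∖{a₁, …, a_r}. If aᵢ ∈ dom h, then g_d has the limit h(aᵢ) there, by continuity. Hence g_d* extends h. □

### 4.4 Identity Property

In Sections 4.4–4.6, we read log v as log|v| = ½ log v². This replaces each term by an extension from the same library. The next proof follows the method of Risch's structure theorem [14], applied to two intervals at once.

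**Lemma 10** *Let Ω be {exp, sin} or {log, sin}, and let t be an Ω-term in which arbitrary real constants are allowed. If t vanishes on an open interval, then it vanishes on D_t. Moreover, D_t is empty or dense.*

*Proof.* We use Ax's theorem [2]: if d ≥ 1 analytic functions zⱼ on an interval are ℚ-linearly independent modulo constants, then the zⱼ and e^{zⱼ} generate a field of transcendence degree at least d + 1 over ℂ.

Let I, J ⊆ D_t be open intervals. List the subterms exp v, sin v and log|v| from the inside outwards, and write vⱼ for the argument of the j-th one. According to its *kind*, put zⱼ = vⱼ, ivⱼ or log|vⱼ|. Its *generators* are all the e^{qzⱼ} with q ∈ ℚ for the first two kinds, and zⱼ alone for the third.

Let Lⱼ(I) be the field of meromorphic functions on I generated over ℂ(x) by the generators of the first j subterms. It contains z_l and e^{z_l} for l ≤ j. We prove two statements by induction on j.

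- There is a ℂ(x)-isomorphism φⱼ : Lⱼ(I) → Lⱼ(J) that sends each generator on I to the same generator on J.
- On either interval, the transcendence degree of the field is 1 plus the ℚ-dimension of the span of z₁, …, zⱼ modulo constants.

Both are clear for j = 0. Note that φⱼ₋₁ sends v_l on I to v_l on J for each l ≤ j.

Suppose first that

$$z_j=c+\sum_{l<j}q_lz_l\qquad(c\in\mathbb C,\ q_l\in\mathbb Q)\tag{2}$$

holds on one of the two intervals. In either library, one kind is real and the other purely imaginary. Taking real or imaginary parts, we may assume that only one kind occurs in (2).

For exp and sin, (2) is a linear relation among the v_l. For log, it is equivalent to vⱼ^N = e^{Nc} ∏ v_l^{Nq_l}, where N > 0 and all the Nq_l are even integers. In each case, φⱼ₋₁ or its inverse carries (2) to the other interval. The new generators thus have the same expressions in the old ones on both intervals, and we take φⱼ = φⱼ₋₁.

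If no relation (2) holds on either interval, the dimension increases on both. By Ax's theorem, the new generator zⱼ or e^{zⱼ} is transcendental over Lⱼ₋₁ on both. So Lⱼ is the rational function field Lⱼ₋₁(zⱼ), or the union of the rational function fields Lⱼ₋₁(e^{zⱼ/n!}), and φⱼ₋₁ extends.

The last isomorphism sends t on I to t on J, which proves the first assertion. If D_t ≠ ∅, no critical subterm vanishes identically, so each has a nowhere dense zero set. Density follows by induction on subterms. □

### 4.5 Logarithmic Functions

**Lemma 11** *Let a {log}-term t be defined on a punctured neighbourhood of a. If t has a finite limit on one side of a, then it has the same limit on the other.*

*Proof.* Let 𝓗 consist of the germs at +∞ of {log}-terms with real constants that are defined for large x. We first check the classical fact (cf. [15]) that each nonzero v ∈ 𝓗 satisfies x⁻ᴺ ≤ |v| ≤ xᴺ eventually, for some N.

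This holds in ℝ(x). Suppose that it holds in a differential field L of germs, and let y = log|v| with v ∈ L∖{0}. Upper bounds in L[y] are clear. For lower bounds, use induction on the degree of a polynomial p over L with p(y) ≠ 0, which we may take to be monic. Then p(y)′ is a polynomial in y of lower degree. If it is zero, p(y) is a nonzero constant. Otherwise |p(y)′| ≥ x⁻ᴺ for some N ≥ 2, and p(y) is monotone. It either stays away from 0 or satisfies |p(y)| = ∫ₓ^∞ |p(y)′| ≥ x^{1−N}/(N−1). Thus L(y) is again a differential field with the property, and the fact follows.

Let C be the field of germs v(log(1/|z|)) at z = 0, where v ∈ 𝓗. Its members are even functions. It contains log|z| and is closed under log|·| on nonzero elements. For every ε > 0, each nonzero c ∈ C satisfies |z|^ε ≤ |c| ≤ |z|^{−ε} near 0.

We claim that every subterm v of t has a two-sided expansion with coefficients cⱼ ∈ C:

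$$v(a+z)=\sum_{j=m}^{n}c_jz^j+O(|z|^{n+1/2})\qquad\text{for all }n .$$

Such expansions are preserved by sums and products. Let v be critical. The lower bound for v(a + 1/x) shows that some coefficient is nonzero. Hence we can write v = cₘzᵐ(1 + ρ), where cₘ ≠ 0 and the expansion of ρ has only positive powers of z. The power series of (1+ρ)⁻¹ and log(1+ρ) now give expansions of 1/v and log|v|. This proves the claim.

If all coefficients of t vanish, then t → 0. Otherwise t ∼ cₘzᵐ with cₘ ≠ 0. A finite one-sided limit excludes m < 0. If m > 0, both limits are 0. If m = 0, they agree because c₀ is even. □

**Lemma 12** E({log}) ∈ RealRelEx.

*Proof.* Run the machine of Lemma 9 on the descriptions in which all the tᵢ are one and the same term in log|·|. By Lemmas 8 and 10, each function in E({log}) has a survivor.

Let d survive for an arbitrary recursive real-valued function h. If aᵢ ∈ dom h, then h is continuous on a rational interval containing aᵢ. So h(aᵢ) is a one-sided limit of g_d, and by Lemma 11 it is the two-sided limit. Hence g_d* extends h. □

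### 4.6 Common Extensions

Let Ω be {exp, sin} or {log, sin}. Call two terms *equivalent* if they agree on an open interval. By Lemma 10, they then agree wherever both are defined.

We need one algorithm that extends all terms equivalent to t. If Zero is recursive, Lemma 1 lets us enumerate these terms. The following argument shows that finitely many answers from Zero are enough in any case.

**Lemma 13** *Given t with D_t ≠ ∅, one can compute with the oracle Zero an eventually constant sequence of algorithms for recursive real-valued functions. Its limit computes a common extension of all Ω-terms equivalent to t.*

*Proof.* The nonempty domains of Ω-terms form an r.e. family of dense r.e. open sets. By nested intervals, we obtain a computable real x₀ lying in all of them. Let z be the system of t, let ζ = z(x₀), and let 𝔭 be the ideal of rational polynomials that vanish at ζ.

If p(z) is not identically zero, then 1/p(z) has a nonempty domain, so p(ζ) ≠ 0. Thus p ∈ 𝔭 iff p(z) vanishes identically. By Lemmas 1 and 10, this is decidable with the oracle. Enumerate 𝔭, retaining a polynomial only if it is outside the ideal generated by those already retained. The retained sets R stabilize at a finite generating set of 𝔭. We construct an algorithm A_R from each R.

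Let s be any Ω-term, with system y. For a real vector η, define a deformed system y^η as follows. Keep x and the arithmetic operations, and replace a constant entry yⱼ by ηⱼ. For the other entries, put

$$\begin{aligned}
y_j=\exp y_i:&\quad y_j^\eta=\eta_j\exp(y_i^\eta-\eta_i),\\
y_j=\log|y_i|:&\quad y_j^\eta=\eta_j+\log|y_i^\eta/\eta_i|,\\
y_j=\sin y_i,\ y_l=\cos y_i:&\quad y_j^\eta=\eta_j\cos(y_i^\eta-\eta_i)+\eta_l\sin(y_i^\eta-\eta_i),\\
&\quad y_l^\eta=\eta_l\cos(y_i^\eta-\eta_i)-\eta_j\sin(y_i^\eta-\eta_i).
\end{aligned}$$

Require η₁ = x₀. For each arithmetic entry, require the corresponding equation ηⱼ = ηᵢ + η_l, ηⱼ = ηᵢη_l or ηⱼηᵢ = 1. By induction on entries, y^η(x₀) = η, and y^η solves the same differential equation as y.

Write s^η for the entry corresponding to s. It is an Ω-term with real constants, and s^η = s for η = y(x₀).

Let X_s consist of the η that satisfy these requirements and for which s^η = t near x₀. Apply Lemma 1 to the joint system (y, z). It shows that X_s is defined by finitely many effectively given polynomial equations over ℚ in η and ζ. By Tarski's quantifier elimination for real closed fields [17], the vectors algebraic over ℚ(ζ) are dense in X_s.

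Each coordinate of a real vector algebraic over ℚ(ζ) can be specified by a polynomial over ℚ[ζ] and a rational interval on which it changes sign and has a nonvanishing derivative. These specifications are r.e. without an oracle, and they let us compute η. By quantifier elimination again, the statement η ∈ X_s is an effectively given Boolean combination of sign conditions on finitely many numbers p(ζ).

The algorithm A_R searches through all s and all specified η. It tries to determine each sign, either numerically or by finding that p lies in the ideal generated by R. It computes the union of t and all the s^η for which it thus verifies η ∈ X_s. By Lemma 10, these functions agree with t on their common domains with t. Since D_t is dense, they agree with one another. Hence their union is computable on an r.e. open set.

Suppose that R generates 𝔭, so that every sign is eventually determined. Let s be equivalent to t, and let a ∈ D_s. Then y(x₀) ∈ X_s. Being defined at a is an open condition on η, so A_R finds some s^η that is defined at a. Its value there is s(a), by continuity and the density of D_t. □

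**Lemma 14** *Each of E({exp, sin}) and E({log, sin}) is inferred by an IIM with the oracle Zero.*

*Proof.* Enumerate the terms with nonempty domain, rejecting those contradicted by an example. At stage n, output the n-th algorithm of Lemma 13 for the first unrejected term.

The target is the restriction of some term s to a nonempty open set, and s survives. The first survivor t has a dense domain, so it agrees with the target on an interval. Hence t is equivalent to s, and Lemma 13 applies. □

Some knowledge of constants is unavoidable here. For a constant term c, consider sin(πcx)/sin(πx). If c is irrational, it has a pole at every nonzero integer. If c = p/q, it is equivalent to a quotient of Chebyshev polynomials in cos(πx/q) that is defined at q. Thus any IIM for E({sin}) decides in the limit which of its constants are rational.

### 4.7 Anomalies

We return to the ordinary reading of log.

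**Lemma 15** *An IIM with the oracle Zero infers E with anomalies of finite rank. Whenever it converges on a presentation of any function, its limit has anomalies of finite rank for that function.*

*Proof.* For a term t, let O_t be the union of the open intervals on which some critical subterm is defined and identically zero, or some argument of log is defined and negative. This set is disjoint from D_t. By Lemma 1, it is r.e. open relative to Zero.

Let X_t be the closed set ℝ∖(D_t ∪ O_t). List the occurrences v₁, …, v_r of critical subterms from the inside outwards. For a ∈ X_t, let j(a) be the first index at which evaluation fails. Then a is an isolated zero of v_{j(a)}. Every other point b ∈ X_t sufficiently near a therefore has j(b) > j(a). By induction, j ≤ r − i on X_t⁽ⁱ⁾, so X_t⁽ʳ⁾ = ∅.

Use the elimination machine on terms with nonempty domain. Reject t if an example I × J contradicts t or has I ⊆ O_t. A term for the target survives. If t survives for h, then dom h misses O_t, and h = t on dom h ∩ D_t. Hence all anomalies lie in X_t. □

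**Lemma 16** *For each r, no IIM infers E({sin, arctan}) with anomalies of rank r, whatever its oracle.*

*Proof.* Let J_k = (k − ½, k + ½). The term κ(x) = x − (1/π) arctan(sin πx / cos πx) equals k on J_k. With F from Lemma 7, put

$$\theta_0=\sin\pi x,\qquad\theta_{j+1}=\sin(1/\theta_j),\qquad\theta=\theta_{r+1},\qquad f=F(\kappa+\theta/10).$$

Each θⱼ is nowhere locally constant, so its zeros are isolated in its domain. Each such zero is, from both sides, a limit of zeros at which θⱼ₊₁ changes sign. Let S_k consist of the zeros of θ₀, …, θ_r in J_k. Then k ∈ S_k⁽ʳ⁾.

Call a rational interval in J_k ∩ D_θ a *k-crossing* if θ has opposite signs at its endpoints. The k-crossings are uniformly r.e. Every rational interval that contains a point of S_k contains a k-crossing.

If k ∈ ℕ∖W, then D_f is dense in J_k and f = 1 there. Lemma 6 gives f_k ∈ E({sin, arctan}) that is defined on all of J_k and has the same graph closure as f.

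Suppose that an IIM as in the statement exists. On an enumeration of B(f), it converges to an algorithm A with anomalies of rank r for f and for all the f_k. Let h′ be the function computed by A.

Let k ∈ ℕ∖W. Since S_k ⊆ dom f_k and S_k⁽ʳ⁾ ≠ ∅, the function h′ is defined at some point of S_k. So A halts on a k-crossing.

Let k ∈ W. Each k-crossing has an interior point c at which θ changes sign. By Lemma 4 (2), f takes each of the values ±1 on open sets arbitrarily near c. The anomalies are nowhere dense, so h′ cannot be continuous on the crossing. So A halts on no k-crossing.

Hence ℕ∖W is r.e., a contradiction. □

## 5. Comparison of Libraries

In this section, we assemble the lemmas of Section 4 to obtain Table 1.

**Theorem 1** *E(Ω) ∈ RealRelEx iff Ω ⊆ {log}. Every other library defines a single function that no reliable IIM infers.*

*Proof.* This follows from Lemmas 3, 5 and 12. □

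**Theorem 2** *E(Ω) is inferred by an IIM that is reliable on open domains iff sin ∉ Ω.*

*Proof.* This follows from Lemmas 5 and 9. □

**Theorem 3** *The following statements are equivalent.*

1. *Ω is contained in {exp, log, arctan}, {exp, sin} or {log, sin}.*
2. *An IIM with the oracle Zero infers E(Ω).*
3. *An IIM with some oracle infers E(Ω).*
4. *E(Ω) does not contain both sin and sgn.*

*In particular, E ∉ RealEx. Given Schanuel's conjecture [11], the four statements are also equivalent to E(Ω) ∈ RealEx.*

*Proof.* Lemmas 9 and 14 show that (1) implies (2), which implies (3). Lemma 7 shows that (3) implies (4). If (1) fails, then Ω contains {sin, arctan} or {exp, log, sin}, so (4) fails by the two expressions for sgn in Section 2. Finally, Schanuel's conjecture makes Zero recursive [13]. □

**Theorem 4** *E(Ω) ∉ RealRefEx for every Ω.*

*Proof.* Suppose that a refuting IIM infers E(Ω), and let h ∈ E. Given finitely many boxes from B(h), choose rational points with distinct abscissae in their interiors. Interpolation gives a rational polynomial of which all these boxes are examples. So the IIM never outputs ⊥ on an enumeration of B(h), and therefore it infers h. This contradicts E ∉ RealEx. □

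**Theorem 5** *For no fixed r is E inferable with anomalies of rank r, with any oracle. With the oracle Zero, E is inferable with anomalies of finite rank. Given Schanuel's conjecture [11], this oracle is unnecessary.*

*Proof.* This follows from Lemmas 15 and 16 and from [13]. □

## 6. Conclusion

We have located the sixteen libraries of elementary functions with respect to RealRefEx, RealRelEx and RealEx. Oscillation and case distinction are each compatible with identification in the limit, but together they are not. What a learner must then give up is a countable set of points whose rank is finite but cannot be bounded.

Lemma 16 uses arctan to obtain the nearest integer, and we do not know whether {exp, log, sin} also forces unbounded rank. Libraries containing special functions, such as Γ or the Bessel functions, remain to be classified.
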